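# A Simple Single-Swap Local Search for $k$-means of Lines, and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-means of lines problem asks for $k$ points in $\mathbb{R}^d$ minimizing the total squared distance from $n$ given lines to their nearest points. Liang, Wu, Huang, Wang and Feng (NeurIPS 2025) state that single-swap local search gives a $(500+\varepsilon)$-approximation in expectation, in time polynomial in $n$ and $k$ when $d$ is small. At that strength the statement is false unless $\mathrm{NP}=\mathrm{RP}$, and their algorithm has an unbounded ratio already on five lines in the plane with $k=2$. We give a short proof of the statement for every constant $k$, and extend it to $k=O(\sqrt{\log n})$. The ratio improves to $32+\varepsilon$, the dimension is unrestricted, and the running time is near-linear in $n$ for fixed $k$. Our algorithm samples each line according to the largest share of the cost it has ever carried, and allows swaps that raise the cost. With a guaranteed probability, $k$ consecutive swaps either find a good solution or increase the sum of these shares by a constant.

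## 1 Introduction

In $k$-means clustering, one summarizes a set of points by $k$ centers, paying for each point its squared distance to the nearest center. Local search is well understood in this setting. Kanungo *et al.* [6] showed that swapping centers gives a constant-factor approximation. Lattanzi and Sohler [9] obtained a fast version by drawing the new center from the $k$-means++ distribution [1].

When the data are camera rays or records with a missing entry, the input consists of lines. Gao *et al.* [5] studied the $k$-center objective for lines. For the $k$-means objective, the closest work to ours is that of Marom and Feldman [12]. They showed that the $O(n^2)$ points where one input line comes closest to another contain a constant-factor solution, which can be found by trying $n^{2k}$ candidates. They also obtained a $(1+\varepsilon)$-approximation in near-linear time for constant $k$ and $d$. That result rests on a coreset, built from a bicriteria approximation, a VC-dimension bound, and the weighted-center machinery of Feldman and Schulman [4].

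Neither of those algorithms is a local search. Liang *et al.* [11, Theorem 1] state that a local search achieves ratio $500+\varepsilon$ in expectation, in polynomial time in low dimension. Their time bound in the plane is $O(n^2+nk^2\log\rho)$, where $\rho$ is the ratio of the initial solution. Two obstacles stand in the way of this statement.

- Deciding whether $k$ points can hit a set of lines is NP-hard [13], so the time cannot be polynomial in $k$ unless $\mathrm{NP}=\mathrm{RP}$. Such arguments are standard; see [10] and the discussion in [3]. We add a perturbation showing that the obstacle remains when the optimum is positive.
- Even for $k=2$, single swaps that never raise the cost can be trapped at an arbitrarily large ratio.

**Our Contributions.** We do not prove the theorem of [11] for unrestricted $k$, because doing so would prove $\mathrm{NP}=\mathrm{RP}$. We establish both obstacles and prove the theorem under a restriction on $k$.

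- For constant $k$, we analyze a single-swap local search with one sampling lemma and one potential function (Section 3.2). No capture relation, matching of centers, reassignment bound or grid is needed, and one proof covers all dimensions.
- An elementary bound on the potential makes the same algorithm near-linear in $n$ (Section 3.3). Our ratio is weaker than that of the coreset method [12], but we use none of its three ingredients.

The precise statements follow. Here $M$ bounds the integer coordinates of the input.

**Theorem 1.** *For every $\varepsilon\in(0,1]$, there is a single-swap local search algorithm for $k$-means of lines in $\mathbb{R}^d$ whose expected cost is at most $32+\varepsilon$ times the optimum, and whose running time is*
$$2^{O(k^2)}\,nd\,(\log n)^{2k+1}\log(ndM/\varepsilon).$$
*This is polynomial whenever $k=O(\sqrt{\log n})$.*

**Theorem 2.** *If $k$ is part of the input and $\mathrm{NP}\ne\mathrm{RP}$, no randomized polynomial-time algorithm has a constant ratio in expectation. This holds even for pairwise non-parallel lines in $\mathbb{R}^2$ with positive optimum.*

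**Theorem 3.** *For $n=5$ and $k=d=2$, the expected ratio of the algorithm SLS-$k$-ML of [11] is unbounded, for any number of iterations and any choice of swap candidates.*

## 2 Preliminaries

A *solution* is a tuple $C=(c_1,\dots,c_k)$ of points in $\mathbb{R}^d$, with repetitions allowed. For a line $\ell$ and a point $c$, let $D(\ell,c)$ be their Euclidean distance, and let $D(\ell,C)=\min_i D(\ell,c_i)$. Write $\delta=D^2$. For a set $Q$ of lines, let $\Delta(Q,C)=\sum_{\ell\in Q}\delta(\ell,C)$.

**Definition 1** (the $k$-ML problem). *The input is a set $L$ of $n\ge2$ lines in $\mathbb{R}^d$ and an integer $k\ge1$. The task is to find a solution $C$ of minimum cost $\Delta(L,C)$.*

Fix an optimal solution $C^*=(c_1^*,\dots,c_k^*)$, of cost $\tau$. As in [11], the lines are pairwise non-parallel. Each is given by a point and a direction with integer coordinates of absolute value at most $M\ge2$. Rational input is scaled to this form. Our time bounds count arithmetic operations and random draws, and all numbers that occur are rationals of polynomial length. Theorem 2 refers to the Turing model.

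For distinct $\ell,m\in L$, let $\pi(\ell,m)$ be the point of $\ell$ closest to $m$. Let $\pi(\ell,\ell)$ be the given point of $\ell$, and let $P$ be the set of all these points. If $x(t)$ parametrizes $\ell$ by arc length, then $\delta(m,x(t))$ is a nonnegative quadratic in $t$. Hence
$$\delta(m,x(t))=h_m+\beta_m(t-t_m)^2,\qquad h_m,\beta_m\ge0,\quad x(t_m)=\pi(\ell,m). \tag{1}$$

The *share* of $\ell$ in $C$ is $\delta(\ell,C)/\Delta(L,C)$, taken to be $0$ if $\Delta(L,C)=0$. For weights $w$ on $L$ and $V\subseteq L$, write $w(V)=\sum_{\ell\in V}w(\ell)$.

## 3 Local Search Algorithm with Recorded Shares

Algorithm 1 keeps the pattern of [11], in which two sampled lines propose a new center. It differs in three ways. The proposal is the single point $\pi(\ell,\ell')$. The sampling weights never decrease, in the spirit of iterative reweighting [2]. Finally, greedy moves are mixed with random moves, as in the local search of Selman *et al.* [14]. The guarantee will come from the random moves.

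---

**Algorithm 1:** RS-$k$-ML

**Input:** An instance $(L,d,k)$ and a number $T$ of iterations
**Output:** A solution with at most $k$ distinct centers

```
1  C ← the initial solution of Lemma 4;  w(ℓ) ← 1/n for all ℓ ∈ L
2  repeat T times
3      draw ℓ, ℓ' independently from w/w(L);  p ← π(ℓ, ℓ')
4      with probability 1/2:
           make the best swap of p for a center, if it lowers the cost
5      otherwise:
           choose i ∈ {1,…,k} uniformly and set c_i ← p
6      w(m) ← max{ w(m), share of m in C } for all m ∈ L
7  return the cheapest solution seen
```

---

### 3.1 Construct a Starting Solution

The analysis of the search works from any start. To obtain a bound in expectation, we only need the start to have a finite ratio. In particular it must be exact when $\tau=0$, which standard branching ensures.

**Lemma 4.** *There is an absolute constant $\kappa$ such that the following hold with $\rho=n(dM)^{2\kappa}$ (see Appendix A.1 for proof).*

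1. *If $\tau>0$, then $\tau\ge(dM)^{-\kappa}$, and every solution with centers in $P$ costs at most $\rho\tau$.*
2. *Whether or not $\tau>0$, a solution of cost at most $\rho\tau$ can be found in time $(2k)^{O(k)}nd$.*

### 3.2 Single-Swap Local Search for Constant $k$

Let $S$ be an integer such that $w(L)\le S$ in every execution. Each weight is at most $1$, so $S=n$ is valid. Call a solution *good* if it costs at most $32\tau$. Divide the iterations into blocks of $k$. A block *succeeds* if a good solution has been seen by its end, or if $w(L)$ grows by at least $1/4$ during it.

**Lemma 5.** *Conditioned on any history, the next block succeeds with probability at least $q=(128k^3S^2)^{-k}$.*

To prove this, we show that a sampled point can stand in for any given center on all lines except a set of small weight. The two-step move from $c$ to $a$ to $p$ below is due to Marom and Feldman [12, Lemma 16 of the arXiv version]. They take the nearest line in each step, whereas we take a random one.

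**Lemma 6.** *Let $\mu$ be a probability distribution on $L$, let $c\in\mathbb{R}^d$, and let $\gamma\in(0,1]$. Draw $\ell,\ell'$ independently from $\mu$, and put $p=\pi(\ell,\ell')$. With probability at least $\gamma^2$,*
$$\mu\{m\in L:\delta(m,p)>16\,\delta(m,c)\}\le2\gamma .$$

*Proof.* For any $f:L\to\mathbb{R}$, a line $z$ drawn from $\mu$ satisfies
$$\mu\{m:f(m)<f(z)\}\le\gamma\quad\text{with probability at least }\gamma. \tag{2}$$
Indeed, if $L$ is sorted by increasing $f$, the inequality holds for every $z$ in the shortest prefix of mass at least $\gamma$.

Apply (2) to $\ell$ with $f(m)=D(m,c)$, and let $a$ be the projection of $c$ onto $\ell$. Outside a set of mass at most $\gamma$, every line $m$ has $D(m,c)\ge\|a-c\|$, and so
$$D(m,a)\le D(m,c)+\|a-c\|\le2D(m,c).$$

Now condition on $\ell$, and parametrize it with $x(0)=a$. Apply (2) to $\ell'$ with $f(m)=|t_m|$. Outside a second set of mass at most $\gamma$, every $m$ has $|t_m|\ge|t_{\ell'}|$, and (1) gives
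$$\delta(m,p)=h_m+\beta_m(t_{\ell'}-t_m)^2\le h_m+4\beta_mt_m^2\le4\,\delta(m,a).$$
Both events occur with probability at least $\gamma^2$. Then $\delta(m,p)\le16\,\delta(m,c)$ outside the two sets. $\square$

*Proof of Lemma 5.* In the $i$-th iteration of the block, apply Lemma 6 with $c=c_i^*$, $\mu=w/w(L)$ and $\gamma=1/(8kS)$. With conditional probability at least $\gamma^2/(2k)$, step 5 sets $c_i$ to a point $p_i$ for which
$$V_i=\{m:\delta(m,p_i)>16\,\delta(m,c_i^*)\}$$
has weight at most $2\gamma S=1/(4k)$ at the time of sampling. With probability at least $(\gamma^2/2k)^k=q$, this happens for all $i$. Assume that it does.

The block then ends at $C=(p_1,\dots,p_k)$. Let $V=\bigcup_iV_i$. Weights never decrease, so $w(V)\le1/4$ at the start of the block. Every $m\notin V$ satisfies $\delta(m,C)\le16\,\delta(m,C^*)$, and hence $\Delta(L\setminus V,C)\le16\tau$.

If $C$ is not good, the lines of $V$ therefore carry more than half of its cost. Step 6 then makes $w(V)>1/2$, so $w(L)$ has grown by at least $1/4$. $\square$

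We can now prove the ratio in Theorem 1. Since $1\le w(L)\le S$, a good solution has been seen after $4S$ successful blocks. From any history, the expected number of blocks needed for $4S$ successes is at most $4S/q$. By Markov's inequality, $8S/q$ blocks suffice with probability at least $1/2$. Set
$$T=8kS\,(128k^3S^2)^k\,\lceil\log_2(\rho/\varepsilon)\rceil. \tag{3}$$
The probability of seeing no good solution is then at most $\varepsilon/\rho$. The output never costs more than the initial solution, so its expected cost is at most
$$32\tau+\frac{\varepsilon}{\rho}\cdot\rho\tau=(32+\varepsilon)\tau .$$

**Running Time Analysis.** An iteration takes $O(ndk)$ time, because all swaps in step 4 can be evaluated from the two nearest centers of each line. With $S=n$ and $k$ constant, the total time is $O(n^{2k+2}d\log(ndM/\varepsilon))$. This proves the theorem of [11] for every constant $k$, in every dimension.

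### 3.3 Extended to Growing $k$

The time bound of Theorem 1 only requires a smaller value of $S$.

**Lemma 7.** *For each $m\in L$, let $C_m$ be any solution, and let $s(m)$ be the share of $m$ in $C_m$. Then $\sum_{m\in L}s(m)\le242\,k\,2^{k+1}(1+\ln n)$.*

In the terminology of Langberg and Schulman [7], this bounds the *total sensitivity*. The corresponding bound used in [12] is $k^{O(k)}\log n$ and comes from [4]. We follow [12] in translating lines to a common point and comparing their directions. Passing from a statement about maximum distances to a harmonic sum is an idea of Varadarajan and Xiao [15]. The statement about maximum distances that we need is the following.

**Lemma 8.** *Let $A\subseteq L$. Suppose each $m\in A$ has a solution $C_m$ with $D(m,C_m)>11\,D(m',C_m)$ for all $m'\in A\setminus\{m\}$. Then $|A|\le k2^{k+1}$ (see Appendix A.2 for proof).*

*Proof of Lemma 7.* Let $s$ be the $j$-th largest of the values $s(m)$, and suppose $s>0$. On the $j$ lines with the largest values, draw an arc from $m$ to $m'\ne m$ whenever $121\,\delta(m',C_m)\ge\delta(m,C_m)$. The line $m$ and its out-neighbors each have share at least $s/121$ in $C_m$. So all out-degrees are at most $121/s-1$.

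Every nonempty subgraph thus has a vertex with at most $242/s-2$ neighbors, ignoring directions. Repeatedly select such a vertex and delete it together with its neighbors. This gives an independent set of size at least $js/242$. An independent set satisfies the hypothesis of Lemma 8, so $s\le242\,k2^{k+1}/j$. Summing over $j$ proves the lemma. $\square$

**Running Time Analysis.** Each weight $w(m)$ is either $1/n$ or the share of $m$ in some solution. By Lemma 7 we may take $S=1+\lceil242\,k2^{k+1}(1+\ln n)\rceil$. Then (3) gives $T=2^{O(k^2)}(\log n)^{2k+1}\log(\rho/\varepsilon)$. Multiplying by $O(ndk)$ and adding the time in Lemma 4 completes the proof of Theorem 1.

## 4 Lower Bounds

### 4.1 Hardness for Unrestricted $k$

*Proof of Theorem 2.* Suppose a polynomial-time algorithm has expected ratio $\alpha$. Megiddo and Tamir [13] proved that it is NP-hard to decide whether $n$ given rational points $(a_i,b_i)$ can be covered by $k$ lines. We may assume $n>2k$, since otherwise the answer is yes. After a scaling and a shear, the coordinates are integers of absolute value at most some $M\ge2$, and the $a_i$ are distinct. For $\eta\ge0$, let $L_\eta$ consist of the pairwise non-parallel lines
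$$y=a_ix-b_i-\eta a_i^2,\qquad i=1,\dots,n.$$

A point $(u,v)$ lies on the $i$-th line of $L_0$ exactly when $(a_i,b_i)$ lies on $y=ux-v$. Vertical lines cover at most one input point and are not needed. So the optimum of $L_0$ is zero on yes-instances and positive on no-instances. In the latter case it is at least $g=(2M)^{-\kappa}$, by Lemma 4.

Choose a rational $\eta\in(0,1/(8M^3))$ of polynomial length such that $\sigma=n\eta M^2$ satisfies $(1+\sqrt{2\alpha})\sigma<\sqrt g$. Three lines of $L_\eta$ are concurrent only if
$$\det(1,a_i,b_i)+\eta\det(1,a_i,a_i^2)=0,$$
where the rows are indexed by the three lines. The first term is an integer. By the Vandermonde formula, the second has absolute value strictly between $0$ and $1$. So no three lines are concurrent, and since $n>2k$, the optimum of $L_\eta$ is positive.

Passing from $L_0$ to $L_\eta$ translates each line by at most $\eta M^2$. It therefore changes the square root of the cost of any solution by at most $\sigma$. Run the algorithm on $L_\eta$, and accept if its output costs at most $2\alpha\sigma^2$.

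On a yes-instance, the optimum is at most $\sigma^2$, so we accept with probability at least $1/2$ by Markov's inequality. On a no-instance, every solution costs at least $(\sqrt g-\sigma)^2>2\alpha\sigma^2$, so we reject. Hence $\mathrm{NP}=\mathrm{RP}$. $\square$

The factor $\log\rho$ in the time bound of [11] does not avoid this conclusion. Their initial centers lie in $P$, so by Lemma 4 that factor is polynomial in the input length on these instances.

### 4.2 A Counterexample with Five Lines

*Proof of Theorem 3.* Let $Q$ consist of the lines $y=0$, $x=0$, $y=2x-2$ and $y=x/2+1$. They have six distinct crossing points. Exactly three pairs of points hit all four lines:
$$A=\{(0,0),(2,2)\},\qquad B=\{(1,0),(0,1)\},\qquad E=\{(-2,0),(0,-2)\}.$$
Draw closed discs of radius $1/4$ around the six points. These discs are disjoint. Call a solution *near* a pair if it has one center in each of the pair's discs.

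Fix a rational $\eta\in(0,1/4)$ so small that any point within $2\eta$ of two lines of $Q$ lies in the disc of their crossing. No point is then within $2\eta$ of three lines of $Q$. So if $\Delta(Q,C)\le4\eta^2$, each of the two centers serves exactly two lines, and $C$ is near $A$, $B$ or $E$.

Let $L$ be $Q$ together with the line $y=\eta x+\sigma$, where $0\le\sigma\le\eta$. Then $\Delta(L,B)\le4\eta^2$. A single swap keeps one center in place, and the discs are disjoint. Hence every solution reached from $B$ by swaps that do not raise the cost is near $B$.

The solutions near $B$ form a compact set. For $\sigma=0$ the cost is positive on this set, since $B$ misses the fifth line. By uniform continuity, there is $g>0$ such that all these solutions cost at least $g$ for every sufficiently small $\sigma$.

On the other hand, $\tau\le\Delta(L,A)\le\sigma^2$. For small $\sigma>0$ no three of the five lines are concurrent, so $\tau>0$. SLS-$k$-ML draws its two initial centers uniformly from the ten crossings, and so starts at $B$ with probability at least $1/50$. It makes only improving single swaps. Its expected ratio is thus at least $g/(50\sigma^2)$, which is unbounded as $\sigma\to0$. $\square$

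The example also locates an error in [11]. Take $\sigma=0$ and $C=B$. Lemma 4 of [11] applies to at least one center of $B$ and bounds its reassignment cost by $\eta^2/5$. But deleting either center leaves its two lines of $Q$ at distance at least $1$ from the remaining center. These two lines lie in different optimal clusters, so at least one of them is counted. The reassignment cost is therefore at least $1$.

## 5 Conclusions

Sampling by recorded shares gives a single-swap local search for $k$-means of lines with ratio $32+\varepsilon$ and a short analysis that does not depend on the dimension. It runs in polynomial time for $k=O(\sqrt{\log n})$, and some restriction on $k$ is necessary unless $\mathrm{NP}=\mathrm{RP}$. The dependence on $k$ is too large for the bound to be practical. We leave open whether a constant ratio is possible in time $2^{O(k\log k)}$ times a polynomial in the input length.

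## A The Remaining Proofs

### A.1 Proof of Lemma 4

*Part 1.* The squared distance from a point $x$ to the line $a+\mathbb{R}u$ is
$$\|x-a\|^2-\langle x-a,u\rangle^2/\|u\|^2 .$$
Each point of $P$ is either an input point or the minimizer of such a quadratic along an input line. Hence, for $m\in L$ and $p\in P$, the number $\delta(m,p)$ is a ratio of two integers of size $(dM)^{O(1)}$. In particular, every solution with centers in $P$ costs at most $n(dM)^{O(1)}$, and its cost is either zero or at least $(dM)^{-O(1)}$.

Apply Lemma 6, whose proof does not use the present lemma, with $\mu$ uniform and $\gamma=1/(3n)$. A set of mass at most $2\gamma$ is then empty. So each $c_i^*$ has a point $p_i\in P$ with $\delta(m,p_i)\le16\,\delta(m,c_i^*)$ for all $m$. The solution $(p_1,\dots,p_k)$ has cost between $\tau$ and $16\tau$. If $\tau>0$, it follows that $16\tau\ge(dM)^{-O(1)}$. Both claims hold for a large enough $\kappa$.

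*Part 2.* We use the bounded branching of Langerman and Morin [8]. Keep $k$ groups of at most two lines each, initially empty. A full group $\{\ell,\ell'\}$ defines the center $\pi(\ell,\ell')$. A group $\{\ell\}$ defines $\pi(\ell,\ell)$, and an empty group defines an arbitrary point of $P$.

If some line is in no group and misses the centers of all full groups, take one such line and branch over the non-full groups to which it can be added. Return the cheapest solution defined at any node. The tree has depth at most $2k$ and degree at most $k$, so the time is $(2k)^{O(k)}nd$.

If $\tau>0$, Part 1 bounds the cost. If $\tau=0$, follow the branch that adds each chosen line to a group $i$ such that $c_i^*$ lies on that line. On this branch a full group $i$ defines exactly $c_i^*$, so a chosen line is never directed to a full group. The branch therefore ends only when no line can be chosen. At that point every line contains a center, and the cost is zero. $\square$

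### A.2 Proof of Lemma 8

For lines or directions $x,y$, let $\theta(x,y)$ be the sine of the angle between them. For unit direction vectors $u,v$, it equals $\|uu^{\mathsf T}-vv^{\mathsf T}\|_F/\sqrt2$. So $\theta$ satisfies the triangle inequality, and it is a metric on $L$.

Suppose $|A|>k2^{k+1}$. Put
$$r_m=\max_{m'\in A\setminus\{m\}}D(m',C_m),\qquad r=\min_{m\in A}r_m .$$
By hypothesis, $D(m,C_m)>11r_m$ for every $m\in A$. The solution attaining $r$ is within distance $r$ of at least $k2^{k+1}$ lines of $A$. So one of its centers, $b$, is within distance $r$ of every line in some $B_0\subseteq A$ with $|B_0|\ge2^{k+1}$.

We now halve this set repeatedly, as in the usual proof of Ramsey's theorem. For $i=1,\dots,k+1$, take two lines realizing the $\theta$-diameter $R_i>0$ of $B_{i-1}$. Every line of $B_{i-1}$ is at $\theta$-distance at least $R_i/2$ from one of the two. Hence for one of them, called $x_i$, the set
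$$B_i=\{z\in B_{i-1}:\theta(x_i,z)\ge R_i/2\}$$
contains at least half of $B_{i-1}$. Thus $|B_i|\ge2^{k+1-i}$, and $x_i\notin B_i$.

Choose $m\in B_{k+1}$. The $k+1$ lines $x_i$ all differ from $m$. So two of them, $x=x_i$ and $y=x_j$ with $i<j$, are within $r_m$ of the same center $c$ of $C_m$. Since $m\in B_{i-1}$ and $y\in B_i$,
$$\theta(m,x)\le R_i\le2\theta(x,y). \tag{4}$$

Write $c-b=\lambda u$ with $\lambda\ge0$ and $\|u\|=1$. Translating a line $z\in B_0$ to pass through $b$ moves it by at most $r$, and the translate is at distance $\lambda\theta(z,u)$ from $c$. Hence
$$|D(z,c)-\lambda\theta(z,u)|\le r\qquad\text{for all }z\in B_0 .$$
In particular, $\lambda\theta(x,u)$ and $\lambda\theta(y,u)$ are at most $r_m+r\le2r_m$, so $\lambda\theta(x,y)\le4r_m$. Using (4),
$$D(m,c)\le r+\lambda\theta(m,x)+\lambda\theta(x,u)\le r_m+8r_m+2r_m=11r_m .$$
This contradicts $D(m,C_m)>11r_m$. $\square$
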